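# The Price of Signs: $T$ Deterministic Sign Steps Are Worth $T^{2/3}$ Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based optimizers move every coordinate by the same amount in each step. Yu et al. (2026) showed that an unbiased stochastic sign attains the optimal convex rate when gradients are bounded coordinate by coordinate. We ask whether sign steps remain free on the standard Euclidean function classes, when the signs may be any function of the exact values and gradients seen so far.

For deterministic methods with non-increasing step sizes $\eta_t=O(t^{-1/3})$, we prove that $T$ sign steps are worth $\Theta(T^{2/3})$ unrestricted steps in high dimension. The optimal error is $\Theta(T^{-1/3})$ for Lipschitz objectives, $\Theta(T^{-4/3})$ for smooth ones, and $\Theta(T^{-1/3-\nu})$ for $\nu$-Hölder gradients. The threshold $t^{-1/3}$ is sharp, and we find the exact rate above it as well. Randomness breaks the barrier: a stochastic sign method reaches $O(T^{-2/5})$ on Lipschitz objectives. In online learning it does not help, and the minimax regret is $\Theta(T^{2/3})$.

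## 1 Introduction

SignSGD (Bernstein et al., 2018) and Lion (Chen et al., 2023) are built on the update $x_{t+1}=x_t-\eta_ts_t$ with $s_t\in\{\pm1\}^d$. It needs one bit per coordinate, which suits distributed and low-precision training. Taking $s_t$ to be the sign of the gradient fails on simple convex problems (Karimireddy et al., 2019). The StoSignSGD method of Yu et al. (2026) repairs this with an unbiased random sign and attains the optimal $T^{-1/2}$ rate. They also give a framework that converts general optimizers into sign-based ones.

This suggests that a well-chosen sign loses nothing. However, their guarantee pays for the largest gradient ever seen in each coordinate, whereas subgradient descent needs only a Euclidean bound. It also does not improve with smoothness. We ask whether *any* rule for choosing signs can remove these two limitations.

We identify an obstruction in the steps themselves. The nonzero entries of a sum of $n$ equal sign steps differ in size by a factor of at most $n$. A convex function can require every descent direction to have a wider range than that. Our contributions are the following.

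- We determine the minimax rate of deterministic sign methods for every Hölder class and every step-size bound $\eta_t=O(t^{-a})$, $0<a\le1$. It is the rate of unrestricted methods with $T^{\max\{2/3,\,1-a\}}$ queries (Theorems 1 and 2).
- For $a\ge1/3$, we show that a stochastic sign method is polynomially faster than every deterministic one on Lipschitz objectives (Theorem 3).
- We show that no sign learner, randomized or not, attains the regret bound of AdaGrad (Theorem 4).

Earlier work is discussed in Appendix A, and the theorems are proved in Appendix B.

## 2 Algorithms and Theoretical Results

### 2.1 Preliminaries

**Notations.** We use the inner product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and its norm $\|\cdot\|$, the RMS norm. Gradients are taken with respect to this inner product. We write $P_W$ for the orthogonal projection onto a subspace $W$, and $\Pi$ for the projection onto $\mathcal X=[-D,D]^d$. We set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive universal constants.

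**Problem setup and assumptions.** We minimize $f:\mathbb R^d\to\mathbb R$. At a query $x$, the oracle returns $f(x)$ and a subgradient that depends only on $x$.

**Assumption 1 (Convexity).** The function $f$ is convex and attains its minimum $f^*$ at some $x_*\in\mathcal X$.

**Assumption 2 (Hölder gradients).** Either $\nu=0$ and $f$ is $L$-Lipschitz, or $\nu\in(0,1]$ and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$.

These are the usual Euclidean classes, rescaled. The optimal rate of unrestricted methods with $K$ queries is $LD^{1+\nu}K^{-(1+3\nu)/2}$ (Nemirovski and Yudin, 1983; Nesterov, 2015). The coordinate-wise assumption of Yu et al. (2026), with equal constants, corresponds to strengthening $\|g\|\le L$ to $\|g\|_\infty\le L$.

**Definition 1 (Sign method).** A sign method starts at $x_1=0$ and makes at most $T$ queries, related by
$$x_{t+1}=x_t-\eta_ts_t\quad\text{or}\quad x_{t+1}=\Pi[x_t-\eta_ts_t],\qquad s_t\in\{\pm1\}^d,\ \eta_t\ge0.$$
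It then outputs any $\hat x\in\mathbb R^d$. The signs, step sizes and output are arbitrary functions of the history. A randomized method may also use a random seed.

Memory and computation are unlimited, so momentum, error feedback and preconditioning are all allowed.

**Assumption 3 (Schedule).** For some $a\in(0,1]$ and $A\ge1$, and on every history, the step sizes are non-increasing and satisfy $\eta_t\le ADt^{-a}$.

StoSignSGD uses $a=1/2$. Any constant, linearly decaying or cosine schedule with $\eta_1\le ADT^{-1/3}$ satisfies the assumption with $a=1/3$. We describe algorithms for $L=D=1$, and the general case follows by rescaling.

### 2.2 Steering with Sign Steps

A *sweep* of radius $r$ toward $y$ consists of $n$ steps $x\leftarrow x-\frac rn\operatorname{sign}(x-y)$.

**Proposition 1.** (a) A sweep that starts with $\|x-y\|_\infty\le r$ ends with $\|x-y\|_\infty\le r/n$. (b) For every $\lambda\ge r/n$, its end point can also be reached by $n$ sign steps of size $\lambda$ followed by $n$ sign steps of size $\lambda-r/n$.

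*Proof.* A step changes the distance $e$ in a coordinate to $|e-r/n|\le\max\{e-r/n,\,r/n\}$, which gives (a). For (b), use the $n$ sign vectors of the sweep and then their negatives. ∎

### 2.3 Deterministic Theory

Algorithm 1 runs an accelerated method and walks to each of its query points.

> **Algorithm 1: Accelerated Sign Sweeps**
>
> **Input:** integers $K,n,J$. Set $w_0=z_0=0$, $\gamma_k=\frac2{k+1}$ and $M=4K^{3(1-\nu)/2}$.
>
> **For** $k=1,\dots,K$:
> 1. Set $y_k=(1-\gamma_k)w_{k-1}+\gamma_kz_{k-1}$.
> 2. Sweep toward $y_k$ with radii $16/(kn^j)$ for $j=0,\dots,J-1$.
> 3. Let $X_k$ be the point reached and $g_k$ its subgradient.
> 4. Set $z_k=\Pi[z_{k-1}-g_k/(2M\gamma_k)]$ and $w_k=(1-\gamma_k)w_{k-1}+\gamma_kz_k$.
>
> **Output:** $w_K$.

Define the effective number of queries by
$$T_a=T^{\max\{2/3,\;1-a\}}.$$

**Theorem 1.** For every $a\in(0,1]$, Algorithm 1 can be run as a deterministic sign method satisfying Assumption 3 with $A=16$. Under Assumptions 1 and 2, in every dimension,
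$$f(\hat x)-f^*\le C_a\,LD^{1+\nu}\,T_a^{-(1+3\nu)/2},$$
where $C_a$ depends only on $a$.

Algorithm 1 discards almost every gradient it receives. Our main result says that no deterministic rule can use them to get a better rate.

**Theorem 2.** Let $\nu\in[0,1]$ and $d\ge C(AT)^5$. For every deterministic sign method satisfying Assumption 3, there is a differentiable $f$ satisfying Assumptions 1 and 2 such that
$$f(\hat x)-f^*\ge c\,LD^{1+\nu}\,(AT_a)^{-(1+3\nu)/2}.$$

**On the exponent $2/3$.** The classical hard instance has $N$ hidden directions of unit norm, and its solution is their sum divided by $\sqrt N$. That solution can lie in the box even if each direction has entries ranging in size from $1$ to $\sqrt N$. We choose such directions and penalize every new move that is not aligned with the current one. Following one direction then takes about $\sqrt N$ sign steps, so $T\approx N^{3/2}$.

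**Remark 1.** For $a\ge1/3$ the rate is $\Theta(T^{-1/3-\nu})$. On smooth objectives, sign methods can therefore beat the $1/T$ rate of gradient descent, but deterministic ones cannot reach $1/T^2$. For $a<1/3$ they do better, because Proposition 1(b) makes small moves out of differences of large steps.

### 2.4 Randomized Theory

Theorem 2 applies to a randomized method once its seed is fixed, with a function that depends on the seed. We now show that this dependence cannot be removed.

> **Algorithm 2: Dithered Sign Walk**
>
> **Input:** an integer $n\ge16$. Set $K=n^4$ and $X_0=z_1=0$.
>
> **For** $k=1,\dots,K$:
> 1. Set $y_k=\frac1k\sum_{j\le k}z_j$ and $\eta=8/(kn)$.
> 2. Draw $Z_k$ with independent coordinates of density $\cos^2(\pi z/2)$ on $[-1,1]$. Set $Y_k=y_k+Z_k/k$.
> 3. Independently round each $Y_{k,i}$, without bias, to a neighboring point of $X_{k-1,i}+n\eta+2\eta\mathbb Z$. Call the result $X_k$.
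> 4. Walk to $X_k$ in $n$ sign steps of size $\eta$, and let $g_k$ be its subgradient.
> 5. Set $z_{k+1}=\Pi[z_k-g_k/\sqrt K]$.
>
> **Output:** $y_K$.

**Theorem 3.** Algorithm 2 is a sign method satisfying Assumption 3 with $a=1$ and $A=8$. Under Assumptions 1 and 2 with $\nu=0$, in every dimension, a suitable $n$ gives
$$\mathbb E f(\hat x)-f^*\le C\,LD\,T^{-2/5}.$$

This improves polynomially on the deterministic rate $T^{-1/3}$. The gain comes from a two-sided unbiasedness: $\mathbb E[X_k\mid Y_k]=Y_k$ holds exactly, and $\mathbb E[Y_k\mid X_k]=X_k$ holds up to second order in $\eta$.

Finally, consider the online setting of Yu et al. (2026). A *sign learner* plays $x_t\in\mathcal X$, observes a convex $L$-Lipschitz loss $f_t$, and moves to $\Pi[x_t-\eta_ts_t]$. Its regret is $\sum_tf_t(x_t)-\min_{x\in\mathcal X}\sum_tf_t(x)$. Here Assumption 3 is not imposed.

**Theorem 4.** Some deterministic sign learner has regret at most $4LD\lceil T^{1/3}\rceil^2$. Conversely, let $n=\lfloor T^{1/3}\rfloor$ and let $d$ be a multiple of $2n^2$. Every randomized sign learner has expected regret at least $LDn^2/8$ on some fixed loss sequence.

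**Remark 2.** The regret bound of StoSignSGD charges each coordinate $\sqrt T$ times its largest gradient. AdaGrad (Duchi et al., 2011) charges the $\ell_2$ norm of its gradient sequence, which totals $O(LD\sqrt T)$ here. By Theorem 4, no choice of buffer, noise or schedule brings a sign learner within a factor $o(T^{1/6})$ of that bound.

## 3 Conclusion

Sign steps are free under coordinate-wise gradient bounds, but for deterministic methods they carry a polynomial price on every Euclidean Hölder class. We determined this price up to constants for non-increasing, polynomially bounded schedules, and showed that randomness lowers it for Lipschitz objectives. We have not determined the optimal randomized offline rate. In particular, we do not know whether $T^{-2/5}$ can be improved to $T^{-1/2}$. Theorem 2 also does not cover weight decay or non-monotone schedules.

## Appendix A. Related Work

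**Sign-based optimization.** Known negative results concern particular update rules. They include the counterexamples of Karimireddy et al. (2019) and Parshakova et al. (2026), and the tight non-convex analysis of SignSGD by Tao et al. (2026). The closest work is Yu et al. (2026). Their lower bound holds for all learners, so it does not measure a cost of signs. To our knowledge, the classical rates were the only lower bounds available for the whole class in Definition 1.

**Quantized gradients.** Mayekar and Tyagi (2020) and Lin et al. (2020) limit the bits communicated per gradient. We leave the information exact and restrict how the query point moves.

**Oracle complexity.** Theorem 2 uses the resisting oracle of Nemirovski and Yudin (1983) and the local smoothing of Guzmán and Nemirovski (2015). Its new ingredient is a multi-scale direction, paired with a penalty, that withstands many queries instead of one. Theorem 3 contrasts with unrestricted optimization over Euclidean balls, where randomness does not improve the dimension-free Lipschitz rate (Woodworth and Srebro, 2017).

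**Algorithmic tools.** Algorithm 1 uses the scheme of Auslender and Teboulle (2006). It treats shifted queries and Hölder gradients as in Devolder et al. (2014), and its sweeps are a form of error feedback. Algorithm 2 uses randomized smoothing (Duchi et al., 2012) and queries at averaged iterates (Nesterov and Shikhman, 2015; Cutkosky, 2019). The blocking in Theorem 4 is standard (Arora et al., 2012).

## Appendix B. Analysis

### B.1 Proof of Theorem 1

Let $L=D=1$. For $g\in\partial f(x)$, Assumption 2 gives
$$f(x')\le f(x)+\langle g,x'-x\rangle+2\|x'-x\|^{1+\nu}.\tag{1}$$
In particular $f(0)-f^*\le2$, so for $T$ bounded in terms of $a$ we simply output $0$. Otherwise, the parameters chosen below satisfy $n\ge4$ and $n^J\ge\sqrt K$.

**Tracking.** All of $w_k,z_k,y_k$ lie in $\mathcal X$. For $k\ge2$,
$$y_k-y_{k-1}=\gamma_k(z_{k-1}-w_{k-1})+\gamma_{k-1}(z_{k-1}-z_{k-2}),$$
so $\|y_k-y_{k-1}\|_\infty\le8/k$. We claim that $\|X_k-y_k\|_\infty\le16/(kn^J)$. Iteration $1$ starts at $y_1$. By induction, iteration $k\ge2$ starts within $\frac8k+\frac{16}{(k-1)n}\le\frac{16}k$ of $y_k$. Proposition 1(a) then gives the claim, and hence $\|X_k-y_k\|\le16\gamma_k/\sqrt K$.

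**Convergence.** Put $\rho=K^{-3/2}\le\gamma_k/\sqrt K$, so that $M=4\rho^{\nu-1}$. Let $\ell_k(x)=f(X_k)+\langle g_k,x-X_k\rangle$. By (1) and the inequality $r^{1+\nu}\le\rho^{\nu-1}(r^2+\rho^2)$,
$$f(w_k)\le\ell_k(w_k)+M\gamma_k^2\big(\|z_k-z_{k-1}\|^2+257/K\big).$$
With $r_k=\|z_k-x_*\|^2$, the optimality condition of the projection gives
$$\ell_k(z_k)+M\gamma_k\|z_k-z_{k-1}\|^2\le\ell_k(x_*)+M\gamma_k(r_{k-1}-r_k).$$
Since $\ell_k\le f$, the errors $e_k=f(w_k)-f^*$ satisfy
$$e_k\le(1-\gamma_k)e_{k-1}+M\gamma_k^2(r_{k-1}-r_k+257/K).$$
Divide by $\gamma_k^2$ and telescope, using $\gamma_1=1$, $r_0\le1$ and $(1-\gamma_k)/\gamma_k^2\le1/\gamma_{k-1}^2$. This yields
$$e_K\le258M\gamma_K^2\le CK^{-(1+3\nu)/2}.$$

**Schedule for $a\ge1/3$.** Take $J=1$, $n=\lfloor(T-1)^{1/3}\rfloor$ and $K=n^2$. A step $t$ of iteration $k$ has $t\le kn$ and size $16/(kn)\le16/t$. These sizes are non-increasing.

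**Schedule for $a<1/3$.** Take $n=\lceil2T^a/a\rceil$, $J=\lceil1/(2a)\rceil$ and $K=\lfloor(T-1)/(2nJ)\rfloor=\Omega_a(T^{1-a})$. Execute each sweep by Proposition 1(b), with $\lambda$ equal to the sum of the values $r/n$ over this sweep and all later ones. The step sizes are then non-increasing. A step $t$ of iteration $k$ has $t\le2nJk\le kT/K$. Using $1+\ln u\le u^a/a$ for $u\ge1$, we get
$$\eta_t\le\sum_{l=k}^K\frac{32}{l\,n}\le\frac{32}{an}\Big(\frac Kk\Big)^a\le\frac{32}{an}\Big(\frac Tt\Big)^a\le16t^{-a}.\qquad∎$$

### B.2 Proof of Theorem 2

Rescale so that $L=1$ and $D=10$. Replacing $a$ by $\min\{a,1/3\}$, we may assume that $a\le1/3$. Let $C_0$ be a large universal constant, and let $R$ be the least positive multiple of $4$ with $R^4\ge C_0AT^{1-a}$. Set
$$N=R^4,\qquad\Lambda=\frac{R^2}{16},\qquad\mu=\frac1{300R^6}.$$
Then $N=\Theta(AT_a)$, $A\le N$ and $T\le(N/C_0)^{3/2}$. By the hypothesis on $d$, we may assume that $d/N^5$ exceeds any given universal constant.

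#### B.2.1 A Direction That Short Walks Cannot Follow

**Lemma 1.** Let $W$ be a subspace of dimension at most $N^2$, and let $I$ be a set of at least $d/2$ coordinates. There is a vector $v$ supported in $I$, with $3/4\le\|v\|^2\le1$ and $\|v\|_\infty\le R^2$, that has the following two properties.

(i) $\|P_Wv\|\le1/(20N)$.

(ii) Let $\eta>0$ and $0\le\theta\le\eta/(8R)$. Suppose that $z\in\mathbb R^d$ satisfies $|z_i-\eta m_i|\le\theta$ for all $i\in I$, with integers $|m_i|\le\Lambda$. Then
$$\operatorname{dist}(z-yv,\,W)\ge|y|/8\qquad\text{whenever }|y|\ge2\theta/R^2.$$

*Proof.* Choose disjoint layers $I_0,I_1,I_2\subseteq I$ with $|I_l|=\lceil d/(4R^{2l})\rceil$. Set $v_i=R^l\xi_i$ on $I_l$, with independent uniform signs $\xi_i$, and $v_i=0$ elsewhere. The norm bounds hold for all signs. We have
$$\mathbb E\|P_Wv\|^2=\frac1d\sum_iv_i^2(P_W)_{ii}\le\frac{N^3}d.$$
By Markov's inequality, (i) fails with probability at most $1/2$ once $d\ge800N^5$.

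To each $w\in W$ associate four sign patterns. The first is $(\operatorname{sign}w_i)_i$. The second has entries $\operatorname{sign}\sin(2\pi w_i)$ where $|w_i|<\Lambda+\frac12$, and $1$ elsewhere. The other two are their negatives.

These patterns are determined by the position of $w$ relative to the $h=(4\Lambda+3)d$ hyperplanes $w_i=j/2$, $|j|\le2\Lambda+1$. By Lemma 5, there are at most $4(2h+1)^{N^2}\le4d^{2N^2}$ patterns in total. By Hoeffding's inequality, the probability that $\xi$ agrees with some pattern on more than three quarters of some layer is at most
$$12\,d^{2N^2}e^{-d/(32N)}<\tfrac12.$$
Fix signs for which (i) holds and no such agreement occurs.

To prove (ii), scale so that $\eta=1$. Suppose that $\|z-w-yv\|<|y|/8$ for some $w\in W$, and put $\alpha_l=|y|R^l$. Fewer than $d/(16R^{2l})\le|I_l|/4$ coordinates can have $|z_i-w_i-yv_i|\ge\alpha_l/2$. Thus, on more than three quarters of each layer $I_l$,
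$$\operatorname{sign}(z_i-w_i)=\operatorname{sign}(y)\,\xi_i,\qquad\frac{\alpha_l}2<|z_i-w_i|<\frac{3\alpha_l}2.\tag{2}$$

*Case 1: $\alpha_0>1/4$.* On $I_2$ we have $|z_i|\le\Lambda+1\le R^2/8<\alpha_2/2$. Wherever (2) holds on $I_2$, it follows that $\operatorname{sign}(y)\xi_i=-\operatorname{sign}w_i$. This is a forbidden agreement.

*Case 2: $\alpha_0\le1/4$.* Take the largest $l$ with $\alpha_l\le1/4$. Then $\alpha_l\ge2\theta$. For $l=2$ this is the hypothesis on $y$, and for $l<2$ it follows from $\alpha_l>1/(4R)$.

Wherever (2) holds on $I_l$, the number $m_i-w_i$ is therefore nonzero and has the sign of $z_i-w_i$. Moreover $|m_i-w_i|<2\alpha_l\le1/2$. Hence $|w_i|<\Lambda+\frac12$ and $\operatorname{sign}(y)\xi_i=-\operatorname{sign}\sin(2\pi w_i)$. This is again a forbidden agreement. ∎

#### B.2.2 Dividing the Run into Phases

Query $1$ opens the first phase. Suppose that the current phase was opened by query $\tau$. For the next query $t>\tau$, put $\theta=(t-\tau)(\eta_\tau-\eta_{t-1})$. Query $t$ joins the phase if all four conditions below hold, and otherwise it opens a new one.

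- (P1) $t-\tau\le\Lambda$.
- (P2) $\eta_\tau+\dots+\eta_{t-1}\le1$.
- (P3) $\theta\le\mu R^2$.
- (P4) $\theta\le\eta_\tau/(8R)$, or $\eta_\tau\le\mu/\Lambda$.

**Lemma 2.** If $C_0$ is large enough, every run has at most $N-1$ phases.

*Proof.* Let $t_k$ be the query that opens phase $k$. For every phase but the last, put $n_k=t_{k+1}-t_k$ and $\Delta_k=\eta_{t_k}-\eta_{t_{k+1}-1}$. We count how often each condition fails.

(P1) fails at most $T/\Lambda\le16NC_0^{-3/2}$ times. (P2) fails at most $\sum_t\eta_t\le15AT^{1-a}\le15N/C_0$ times.

If (P3) fails, then $n_k\Delta_k>1/(300N)$. Consider such phases with $t_k\in[2^j,2^{j+1})$, omitting the last of them. They satisfy $\sum n_k\le2^j$ and, by monotonicity, $\sum\Delta_k\le10A2^{-ja}$. By Cauchy–Schwarz, their number is at most $(3000NA2^{j(1-a)})^{1/2}$. Summing over $j$ gives $O(N/\sqrt{C_0}+\ln N)$ failures.

If (P4) fails, then $\eta_{t_k}>\mu/\Lambda$ and $n_k\Delta_k/\eta_{t_k}>1/(8R)$. Bound $\Delta_k/\eta_{t_k}$ by $1$ for the last such phase, and by $\ln(\eta_{t_k}/\eta_{t_{k+1}-1})$ for the others. These ratios sum to at most $1+\ln(10A\Lambda/\mu)=O(\ln N)$. By Cauchy–Schwarz, the number of failures is $O(\sqrt{RT\ln N})=O(NC_0^{-3/4})$.

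Since $N\ge C_0$, the total is at most $N-2$ for large $C_0$. ∎

#### B.2.3 The Resisting Oracle

Treat the output as a final query $x_{T+1}=\hat x$ that opens one more phase. There are then $K\le N$ phases. Each phase $k$ receives a vector $v_k$, and we write $S_k=v_1+\dots+v_k$.

**Choosing the directions.** When query $\tau$ opens phase $k$, set
$$W_k=\operatorname{span}\{x_1,\dots,x_\tau,v_1,\dots,v_{k-1}\}.$$
Its dimension is at most $T+1+N\le N^2$. Inductively $\|S_{k-1}\|^2\le k-1\le R^4$, so at least $3d/4$ coordinates satisfy $|S_{k-1,i}|\le2R^2$. Among these, let $I^{(k)}$ consist of the $\lceil d/2\rceil$ coordinates with the smallest $|x_{\tau,i}|$.

Choose $v_k$ by Lemma 1 for $W_k$ and $I^{(k)}$. Negate it if necessary so that $\langle S_{k-1},v_k\rangle\le0$, which preserves the conclusions of the lemma. Then
$$\|S_k\|^2\le k,\qquad\|S_k\|_\infty\le3R^2.\tag{3}$$

**The function.** Put $W_k^+=W_k+\mathbb Rv_k$ and $W_{K+1}=W_K^+$. With $\tilde v_k=v_k-P_{W_k}v_k$, define
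$$y_k(x)=\frac{\langle\tilde v_k,x\rangle}{\|\tilde v_k\|^2},\qquad Q_k=P_{W_{k+1}}-P_{W_k^+},\qquad\psi_k(x)=8\|Q_kx\|-y_k(x).$$
Since $\|\tilde v_k\|\ge1/2$, the map $y_k$ is $2$-Lipschitz. Thus $\psi_k$ is convex, positively homogeneous and $10$-Lipschitz. It vanishes on $W_k$ and depends only on $P_{W_{k+1}}x$.

Add the piece $\psi_0(x)=\|x\|-2$, and set
$$\phi(x)=\frac\mu{10}\max\Big\{-\frac1{6R^2},\ \max_{0\le k\le K}\big(\psi_k(x)-12\mu k\big)\Big\}.$$
This function is convex and $\mu$-Lipschitz. Let $F$ be its Moreau envelope (Lemma 4).

**The answers.** The function $\phi$ is known only at the end of the run. At query $t$ of phase $k$, let
$$U_t=\operatorname{span}\{x_1,\dots,x_t,v_1,\dots,v_k\},\qquad\text{so that }W_k^+\subseteq U_t\subseteq W_{k+1}.$$
Define $\phi_t$ like $\phi$, but drop the pieces of index above $k$ and replace $Q_k$ by $P_{U_t}-P_{W_k^+}$. This function is already determined at time $t$. The oracle returns the value and gradient at $x_t$ of its Moreau envelope, divided by $(2\mu)^{1-\nu}$.

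**Lemma 3.** Every answer equals the value and gradient of $f=F/(2\mu)^{1-\nu}$ at the query.

*Proof.* Let query $t$ lie in phase $k$, opened by query $\tau$. We first show that
$$\psi_0(x_t)\ge1\qquad\text{or}\qquad\psi_k(x_t)\ge-2\mu.\tag{4}$$
If $\|x_\tau\|>4$, then (P2) gives $\|x_t\|\ge3$, and the first alternative holds. If $t=\tau$ or $\eta_\tau\le\mu/\Lambda$, then (P1) gives $\|x_t-x_\tau\|\le\mu$. Since $y_k(x_\tau)=0$, the second alternative holds.

In the remaining case, $\|x_\tau\|\le4$ and $\theta\le\eta_\tau/(8R)$. At most $d/4$ coordinates of $x_\tau$ exceed $8$ in magnitude, so $|x_{\tau,i}|\le8$ on $I^{(k)}$. By (P2) and $D=10$, projection does not affect these coordinates during the phase. Hence $z=x_t-x_\tau$ satisfies the hypothesis of Lemma 1(ii), with $\eta=\eta_\tau$ and $m=-\sum_{u=\tau}^{t-1}s_u$.

Put $y=y_k(x_t)$. Since $x_\tau\in W_k$ and $x_t\in W_{k+1}$,
$$\operatorname{dist}(z-yv_k,\,W_k)=\|Q_kx_t\|.$$
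So either $8\|Q_kx_t\|\ge|y|$, or $|y|<2\theta/R^2\le2\mu$ by (P3). This proves (4).

Let $p$ be the proximal point of $\phi_t$ at $x_t$, so that $\|p-x_t\|\le\mu$. Since $x_t\in U_t$ and $\phi_t(P_{U_t}x)\le\phi_t(x)$ for all $x$, we have $p\in U_t$. By (4),
$$\max\{\psi_0(p),\ \psi_k(p)-12\mu k\}\ge-12\mu(k+1).$$
Each dropped piece $j>k$ equals $-12\mu j$ at $p$, because $U_t\subseteq W_j$. The modified piece agrees with the true one on $U_t$. Therefore $\phi(p)=\phi_t(p)$.

Also $\phi\ge\phi_t$ everywhere, because $P_{U_t}-P_{W_k^+}$ projects onto a subspace of the range of $Q_k$. Hence $p$ is the proximal point of $\phi$ at $x_t$ as well. The two envelopes thus have the same value and gradient there. ∎

#### B.2.4 The Optimality Gap

By Lemma 4, $\|\nabla F\|\le\mu$ and
$$\|\nabla F(x)-\nabla F(x')\|\le\min\{2\mu,\|x-x'\|\}\le(2\mu)^{1-\nu}\|x-x'\|^\nu.$$
So $f$ satisfies Assumption 2.

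Let $x_*=S_K/(3R^2)$, which lies in $\mathcal X$ by (3). For $k\ge1$ we have $\psi_k(S_k)=-1$. For $j>k$, Lemma 1(i) gives $\|P_{W_{k+1}}v_j\|\le\|P_{W_j}v_j\|\le1/(20N)$. Consequently
$$\psi_k(S_K)\le-1+\frac{10N}{20N}=-\frac12,\qquad\text{so}\qquad\psi_k(x_*)\le-\frac1{6R^2}.$$
Also $\psi_0(x_*)\le-1$. Thus $x_*$ minimizes $\phi$ and $F$, with value $-\mu/(60R^2)$, and Assumption 1 holds.

By Lemma 3, the method outputs $\hat x$ when run on $f$. Since $\hat x\in W_K$, we have $\psi_K(\hat x)=0$. The proximal point at $\hat x$ is within distance $\mu$, so
$$F(\hat x)\ge\frac\mu{10}(-10\mu-12\mu K)\ge-\frac{22\mu^2N}{10}\ge-\frac\mu{120R^2}.$$
It follows that
$$f(\hat x)-f^*\ge\frac{\mu^\nu}{240R^2}\ge\frac{N^{-(1+3\nu)/2}}{72000}.$$
Since $N=\Theta(AT_a)$, this proves the theorem. ∎

### B.3 Proof of Theorem 3

Let $L=D=1$ and $n=\lfloor(T-1)^{1/5}\rfloor$. If $n<16$, output $0$.

**The walk is feasible.** The grid spacing in iteration $k$ is $h=16/(kn)\le1/k$, so $\|X_k-y_k\|_\infty\le2/k$. Also $\|y_k-y_{k-1}\|_\infty\le2/k$ for $k\ge2$. Hence $\|X_k-X_{k-1}\|_\infty\le8/k=n\eta$ for all $k$.

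Each coordinate of $X_k-X_{k-1}$ lies in $n\eta+2\eta\mathbb Z$, so it is a sum of $n$ terms $\pm\eta$. The method takes $n^5\le T-1$ steps, whose sizes are non-increasing and at most $8/t$.

**An approximate subgradient.** Let $F_k(y)=\mathbb Ef(y+Z_k/k)$. The map $s\mapsto\mathbb Ef(y+sZ_k)$ is convex and even. Hence $f\le F_{k+1}\le F_k\le f+1/k$.

Condition on the first $k-1$ iterations and write $\mathbb E_k$ for the conditional expectation. For every fixed $y$, convexity gives
$$f(y+Z_k/k)\ge f(X_k)+\langle g_k,y-y_k\rangle+\langle g_k,Y_k-X_k\rangle.$$
Unbiased rounding and Jensen's inequality give $\mathbb E_kf(X_k)\ge F_k(y_k)$. The vector $g_k$ is a function of $X_k$ with $\|g_k\|\le1$, and the pairs $(X_{k,i},Y_{k,i})$ are conditionally independent. By Lemma 6,
$$\big|\mathbb E_k\langle g_k,Y_k-X_k\rangle\big|\le\Big(\mathbb E_k\big\|\mathbb E_k[Y_k\mid X_k]-X_k\big\|^2\Big)^{1/2}\le\pi h^2k.$$
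Therefore
$$F_k(y_k)\le F_k(y)+\langle\mathbb E_kg_k,\,y_k-y\rangle+\frac{256\pi}{kn^2}.\tag{5}$$

**Telescoping.** Add $k-1$ times (5) at $y=y_{k-1}$ to (5) at $y=x_*$. Since $ky_k-(k-1)y_{k-1}=z_k$,
$$kF_k(y_k)\le(k-1)F_{k-1}(y_{k-1})+f^*+\frac1k+\langle\mathbb E_kg_k,z_k-x_*\rangle+\frac{256\pi}{n^2},$$
where the first term on the right is absent for $k=1$. Lemma 7 gives $\sum_k\langle g_k,z_k-x_*\rangle\le\sqrt K$. Summing and taking expectations,
$$\mathbb Ef(y_K)-f^*\le\frac{1+\ln K}K+\frac1{\sqrt K}+\frac{256\pi}{n^2}=O(T^{-2/5}).\qquad∎$$

### B.4 Proof of Theorem 4

Let $L=D=1$.

**Upper bound.** Put $n=\lceil T^{1/3}\rceil$ and split the rounds into at most $n^2$ blocks of length $n$. Let $G_k$ be the sum of the subgradients in block $k$. Set $z_1=0$ and $z_{k+1}=\Pi[z_k-G_k/n^2]$, so that $\|z_{k+1}-z_k\|\le1/n$. During block $k$, use
$$x_{t+1}=\Pi\big[x_t-\tfrac2n\operatorname{sign}(x_t-z_k)\big].$$
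Projection cannot move a coordinate away from $z_k$. By Proposition 1(a), block $k+1$ therefore starts within $2/n$ of $z_k$ in every coordinate. Throughout that block,
$$|x_{t,i}-z_{k+1,i}|\le|z_{k+1,i}-z_{k,i}|+2/n.$$
So every iterate is within $3/n$ of its block's target in norm. By convexity and Lemma 7, the regret is at most $n^2+3T/n\le4n^2$.

**Lower bound.** Put $n=\lfloor T^{1/3}\rfloor$. Split the first $n^3$ rounds into $n^2$ blocks of length $n$, and use the zero loss afterwards. Split the last $d/2$ coordinates into equal sets $B_1,\dots,B_{n^2}$, and let $b_k(x)$ be the mean of $x$ over $B_k$. Draw independent uniform signs $\xi_k$. During block $k$, use the convex $1$-Lipschitz loss
$$f_t(x)=\frac1d\sum_{i\le d/2}|x_i|-\frac{\xi_k}{8n}\,b_k(x).$$
The comparator that equals $\xi_k$ on $B_k$ and $0$ elsewhere has total loss $-n^2/8$.

Let $\tau$ be the first round of block $k$. Let $V_k$ be the sum of $\min\{\eta_t,1\}$ over the $n-1$ steps inside the block. Every step satisfies $|x_{t,i}|+|x_{t+1,i}|\ge\min\{\eta_t,1\}$ in every coordinate. Hence the first part of the loss sums to at least $V_k/4$ over the block.

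Within the block we also have $|b_k(x_t)-b_k(x_\tau)|\le2V_k$. So the second part sums to at least $-\xi_kb_k(x_\tau)/8-V_k/4$.

Since $\xi_k$ is independent of $x_\tau$, the learner's expected loss in each block is nonnegative. Its expected regret is thus at least $n^2/8$, and some fixed choice of the signs attains this bound. ∎

### B.5 Technical Lemmas

**Lemma 4 (Moreau, 1965).** Let $\phi$ be convex and $\mu$-Lipschitz, and let $F(x)=\min_p\{\phi(p)+\frac12\|p-x\|^2\}$. The minimizer $p(x)$, called the proximal point, is unique. The envelope $F$ is convex and differentiable. Its gradient $\nabla F(x)=x-p(x)$ is $1$-Lipschitz and has norm at most $\mu$. Moreover, $F$ and $\phi$ have the same infimum and the same minimizers.

**Lemma 5 (Folklore).** On a space of dimension $w$, any $h$ affine functions produce at most $\sum_{j\le w}2^j\binom hj\le(2h+1)^w$ sign vectors in $\{-,0,+\}^h$.

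**Lemma 6 (Reverse bias of rounding).** Let $Y=y+sZ$, where $s>0$ and $Z$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. Let $X$ be the unbiased rounding of $Y$ to a neighboring point of a fixed grid of spacing $h$. Then
$$\mathbb E\big(\mathbb E[Y\mid X]-X\big)^2\le\pi^2h^4/s^2.$$

*Proof.* The argument is an integration by parts, as in Tweedie's formula. The density $q$ of $Y$ is continuously differentiable, and $\int q'^2/q=\pi^2/s^2$ over its support. Put $\omega(u)=\max\{1-|u|/h,0\}$, so that $\Pr(X=x\mid Y)=\omega(Y-x)$ at every grid point $x$.

The function $\Omega(u)=\int_{|u|}^\infty v\,\omega(v)\,dv$ satisfies $\Omega'(u)=-u\,\omega(u)$ and $0\le\Omega\le h^2\omega$. Thus
$$\mathbb E\big[(Y-x)\mathbf 1_{X=x}\big]=\int u\,\omega(u)\,q(x+u)\,du=\int\Omega(u)\,q'(x+u)\,du.$$
By Cauchy–Schwarz, the square of this quantity is at most
$$h^4\Pr(X=x)\int\omega(u)\frac{q'(x+u)^2}{q(x+u)}\,du.$$
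Divide by $\Pr(X=x)$ and sum over the grid points of positive probability. The identity $\sum_x\omega(\,\cdot-x)=1$ completes the proof. ∎

**Lemma 7 (Zinkevich, 2003).** If $z_{k+1}=\Pi[z_k-\alpha g_k]$ with $\alpha>0$, then for every $x\in\mathcal X$,
$$\sum_k\langle g_k,z_k-x\rangle\le\frac{\|z_1-x\|^2}{2\alpha}+\frac\alpha2\sum_k\|g_k\|^2.$$
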